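\documentclass[10pt,letterpaper]{IEEEtran}
\usepackage{times,amsfonts,amssymb,amsmath}
\usepackage{cite}
\usepackage{url}

\DeclareMathAlphabet\mathbfcal{OMS}{cmsy}{b}{n}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}

\newcommand{\av}{{\bf a}}
\newcommand{\tauv}{\boldsymbol{\tau}}
\newcommand{\Fb}{\mathbfcal F}
\newcommand{\Ac}{{\cal A}}
\newcommand{\Bc}{{\cal B}}
\newcommand{\Gc}{{\cal G}}
\newcommand{\Hc}{{\cal H}}
\newcommand{\Oc}{{\cal O}}

\begin{document}

\title{The Importance of the Last Step\\ in Greedy Task Assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the guarantee obtained by Tarable, Nordio,
Leonardi and Ajmone Marsan for crowdsourcing systems: feasible task allocations form a matroid, the
mutual information between tasks and answers is monotone and submodular, and greedy assignment
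collects at least half of the optimal information. The first two facts are known to take a few
lines each. The work lies in the third, which is normally imported from the theory of submodular
maximization. We show that: i) it follows from one induction, which undoes the last greedy step;
ii) the induction uses the augmentation axiom once and diminishing returns twice, and needs no
exchange lemma, ordering lemma, residual instance or linear program; iii) nothing is lost in
generality, since the argument covers every matroid and every nonnegative monotone submodular
objective.
\end{abstract}

\section{Introduction}

In a crowdsourcing system, a {\em requester} pays unreliable {\em workers} for {\em answers} to a
collection of {\em tasks}. The budget is limited, and so is the load that each worker accepts. A
requester who knows something about the reliability of the workers must therefore choose carefully
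who is asked what.

When workers are indistinguishable, random regular allocations are order optimal~\cite{KOS}. The
case in which reputations are available was studied by Tarable, Nordio, Leonardi and Ajmone
Marsan~\cite{TNLA,TNLA2}. Their main theoretical result is that a greedy algorithm driven by mutual
information is a $1/2$-approximation. They verify that the constraints define a matroid and that
the objective is submodular, and then quote from~\cite{CCPV} the greedy theorem of Fisher,
Nemhauser and Wolsey~\cite{FNW}. The first verification is a pigeonhole argument, and the second
reduces to one identity of Krause and Guestrin~\cite{KG}. Thus, in a proof from first principles,
the part left to simplify is the greedy theorem.

Several proofs of that theorem are available. One may order an optimal base so as to match it with
the greedy choices~\cite{CC,RV}, a device still in use in recent work~\cite{ZFCQT}. One may instead
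transform the optimum into the greedy solution through a sequence of feasible
sets~\cite{FZ,Sakaue}, or fit a solution to a dual linear program~\cite{ChC}. For combinatorial
auctions, \cite{LLN} removes the first greedy step and applies induction to a residual instance.
Each approach builds an auxiliary object and has to verify its properties.

Our aim is to do without such an object. In summary:
\begin{itemize}
\item the statement ``the first $i$ greedy assignments, joined with {\em any} feasible allocation
  of size $i$, are worth at most twice as much as they are alone'' follows directly from the same
  statement for $i-1$;
\item with this induction, the entire result of~\cite{TNLA} rests on the pigeonhole principle, the
  chain rule, and the fact that conditioning does not increase entropy.
\end{itemize}
The contribution is the shorter proof. The bound and the two preliminary verifications are known.

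Section~\ref{sec:SA} describes the model. Section~\ref{sec:PF} states the properties of the
constraints and of the objective, which are proved in the appendices. Section~\ref{sec:AS} contains
the theorem and its proof. Section~\ref{sec:D} compares the proof with its predecessors, and
Section~\ref{sec:CR} closes with two consequences.

\section{System Assumptions}
\label{sec:SA}

We use the model of~\cite{TNLA}. There are $T$ tasks, whose solutions
$\tauv=(\tau_1,\dots,\tau_T)$ are independent and uniform on $\{\pm1\}$, and there are $W$ workers.
An {\em assignment} is a task--worker pair $e=(t,w)$, and $\Oc$ is the set of all $TW$ assignments.
The answer $a_e$ equals $-\tau_t$ with a known probability $p_{tw}$, and $\tau_t$ otherwise. Given
$\tauv$, the answers are independent. In the optimization problem of~\cite{TNLA}, $p_{tw}$ is the
value $\pi_{tk}$ attached to the class $k$ of worker $w$; here it may be arbitrary.

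An {\em allocation} is a set $\Gc\subseteq\Oc$. We think of all $TW$ answers as drawn in advance,
with $\Gc$ revealing $\av_{\Gc}=(a_e)_{e\in\Gc}$. The {\em cost} of $\Gc$ is $|\Gc|$, and the
{\em load} of worker $w$ is the number of assignments in $\Gc$ that involve $w$. We write $\Gc+e$
for $\Gc\cup\{e\}$ and $\Gc-e$ for $\Gc\setminus\{e\}$.

\section{Problem Formulation}
\label{sec:PF}

\subsection{Optimal allocation}

Fix nonnegative integers $C$ and $r_1,\dots,r_W$. An allocation is {\em feasible} if its cost is at
most $C$ and each worker $w$ has load at most $r_w$. The requester wishes to maximize an objective
$P:2^{\Oc}\to[0,\infty)$ over the family $\Fb$ of feasible allocations.

\begin{proposition}
\label{prop:matroid}
$\Fb$ is a matroid. That is, it contains $\emptyset$, it is closed under taking subsets, and it has
the {\em augmentation} property: if $\Gc,\Hc\in\Fb$ and $|\Hc|>|\Gc|$, then $\Gc+h\in\Fb$ for some
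$h\in\Hc\setminus\Gc$. In particular, all maximal feasible allocations have the same size ($q=1$ in
the notation of~\cite{TNLA}).
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:matroid}.
\end{IEEEproof}

\subsection{Overall mutual information}

The {\em gain} of $e$ at $\Gc$ is $\Delta(e|\Gc)=P(\Gc+e)-P(\Gc)$, which is zero if $e\in\Gc$. The
objective is {\em monotone and submodular} when
\begin{equation}
\label{eq:DR}
\Delta(e|\Gc')\le\Delta(e|\Gc)\quad\text{for all }\Gc\subseteq\Gc'\subseteq\Oc,\ e\in\Oc .
\end{equation}
Indeed, for $e\in\Gc'$ this says that gains are nonnegative, and for $e\notin\Gc'$ it is the
diminishing-returns form of submodularity.\footnote{The other usual form is
$P(\Ac\cup\Bc)+P(\Ac\cap\Bc)\le P(\Ac)+P(\Bc)$. It gives diminishing returns on taking $\Ac=\Gc+e$
and $\Bc=\Gc'$. For the converse, add the elements of $\Ac\setminus\Bc$ one at a time to both
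$\Ac\cap\Bc$ and $\Bc$, and compare the gains.} The objective of interest is the mutual information
between solutions and answers, measured in bits:
\[
P_3(\Gc)=I(\av_{\Gc};\tauv).
\]

\begin{proposition}
\label{prop:sub}
$P_3$ is monotone and submodular.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:sub}.
\end{IEEEproof}

The single-task statement in~\cite{TNLA} is the case $T=1$.

\section{Allocation Strategy}
\label{sec:AS}

\subsection{Greedy task assignment}

Set $\Gc^{(0)}=\emptyset$. The {\em candidates} at step $i$ are the assignments
$e\notin\Gc^{(i-1)}$ for which $\Gc^{(i-1)}+e$ is feasible. The algorithm forms $\Gc^{(i)}$ by
adding a candidate of largest gain, with ties broken arbitrarily. When no candidate remains, say
after $n$ steps, it returns $\Gc^{(n)}$.

\subsection{Performance guarantee}

\begin{theorem}
\label{thm:main}
For $P=P_3$, and more generally for every nonnegative monotone submodular $P$,
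\[
P(\Gc^{(n)})\ \ge\ \frac12\,\max_{\Hc\in\Fb}P(\Hc).
\]
\end{theorem}

\begin{IEEEproof}
We show by induction on $i=0,\dots,n$ that
\begin{equation}
\label{eq:claim}
P(\Gc^{(i)}\cup\Hc)\le 2P(\Gc^{(i)})\quad\text{for all }\Hc\in\Fb,\ |\Hc|=i .
\end{equation}
For $i=0$ this is $P(\emptyset)\ge0$. For $i\ge1$, write $\Gc=\Gc^{(i-1)}$, $\Gc^{(i)}=\Gc+g$ and
$\delta=\Delta(g|\Gc)$. Since $|\Hc|>|\Gc|$, some $h\in\Hc$ was a candidate at step $i$, so
$\Delta(h|\Gc)\le\delta$. The set $\Gc^{(i)}\cup\Hc$ is obtained from $\Gc\cup(\Hc-h)$ by adding
$h$ and then $g$, and by~\eqref{eq:DR} each addition gains at most $\delta$. Applying the induction
hypothesis to $\Hc-h$, we get
\begin{align*}
P(\Gc^{(i)}\cup\Hc)&\le P\big(\Gc\cup(\Hc-h)\big)+2\delta\\
&\le 2P(\Gc)+2\delta\ =\ 2P(\Gc^{(i)}).
\end{align*}

Every $\Hc\in\Fb$ has size $i\le n$, since otherwise a candidate would remain. Monotonicity
and~\eqref{eq:claim} now give $P(\Hc)\le2P(\Gc^{(i)})\le2P(\Gc^{(n)})$.
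\end{IEEEproof}

The cases $g=h$ and $g\in\Hc-h$ need no separate treatment, because~\eqref{eq:DR} holds for every
$e$. Moreover, only the matroid axioms for $\Fb$ were used, so this is also a complete proof of the
$1/2$ bound of~\cite{FNW} for an arbitrary matroid.

\section{Discussion}
\label{sec:D}

\subsection{Comparison with earlier proofs}

All proofs use the greedy rule and diminishing returns. We list what the earlier ones need in
addition. Several of the cited papers treat more general objectives, and we count only what remains
in the monotone submodular case.

\begin{itemize}
\item {\em Ordering}~\cite{CC,RV}; see also \cite[Lemma~4.2]{ZFCQT}. The optimum is extended to a
  base. A lemma, proved by its own induction, orders this base so that its $i$-th element is a
  candidate at step $i$. A second iteration bounds the joint gain of the base by the sum of the
  individual gains. That sum is compared with the greedy gains, which are then telescoped.
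\item {\em Intermediate solutions}~\cite[App.~D.2]{FZ}, \cite{Sakaue}. An exchange lemma, obtained
  by iterating augmentation, shows that a greedy element can be inserted at the price of one
  element not yet chosen. It is applied recursively to build feasible sets that link the optimum to
  the greedy output, and the losses along this sequence are summed.
\item {\em Duality}~\cite[Sec.~4.1]{ChC}. A linear program is introduced. A dual solution is built
  from the spans of the greedy sets, and its feasibility and value are checked.
\item {\em Removal of the first step}~\cite{LLN}. The objective and the constraints are replaced by
  residual ones. One checks that they are again of the same type, that the remaining steps are
  greedy for them, and that deleting one element makes the optimum feasible for them. In a general
  matroid the last check is again an exchange lemma.
\end{itemize}

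Two features of~\eqref{eq:claim} make these steps unnecessary. First, undoing the {\em last} step
leaves an initial part of the same run on the same instance, so nothing has to be redefined.
Second, the union $\Gc^{(i)}\cup\Hc$ is never required to be feasible, so nothing has to be
exchanged. The induction needs only the feasibility of $\Hc-h$, which is automatic.

The ordering proof is the closest to ours. The idea of finding a partner for the last greedy
element first comes from there~\cite{CC}, and unrolling our induction produces such an ordering.
The bound on the union is also known for the final output~\cite[Lemma~4.2]{FZ}, and
\eqref{eq:claim} follows from it by truncating the matroid. What we add is the use
of~\eqref{eq:claim}, for all $\Hc$ at once, as the induction hypothesis. A single step then does
the work of the ordering lemma and of both summations. We do not know of an earlier proof in this
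form, although so short an argument may have been noticed before.

\subsection{Tightness}

The standard two-by-two example for greedy algorithms can be realized in this model, so the
constant cannot be improved even for $P_3$. Take $T=W=C=2$, $r_1=r_2=1$, one worker per class, and
\[
p_{11}=0,\qquad p_{21}=p_{12}=\varepsilon\in(0,\tfrac12),\qquad p_{22}=\tfrac12 .
\]
The algorithm must first choose $(1,1)$, which gains one bit. The remaining candidates $(1,2)$ and
$(2,2)$ gain nothing. On the other hand, the value of the feasible allocation $\{(2,1),(1,2)\}$
tends to two bits as $\varepsilon\to0$.

\subsection{Scope}

The propositions and the greedy algorithm of~\cite{TNLA} concern the family $\Fb$ used here. That
paper also writes the problem in terms of class degrees, where only the total load of each class is
bounded. Reading ``class'' for ``worker'' in Appendix~\ref{app:matroid} shows that those
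constraints also define a matroid, so Theorem~\ref{thm:main} holds for the greedy algorithm run
under them. The remarks in~\cite{TNLA} on NP-hardness for general objectives and on a different,
$(1-1/e)$-approximate algorithm are quoted there from the literature. We neither use nor reprove
them.

\section{Concluding Remarks}
\label{sec:CR}

We have derived the guarantee of~\cite{TNLA} from one counting argument, one entropy identity and
one induction. The proof makes two further facts visible, both of which can also be obtained from
the classical results:
\begin{itemize}
\item by~\eqref{eq:claim}, the guarantee holds throughout the run: after $i$ steps, the algorithm
  has at least half the value of any feasible allocation of cost $i$;
\item tasks may be correlated, and tasks and answers may take values in any finite alphabets, since
  only the independence of the answers given $\tauv$ is used.
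\end{itemize}

\appendices

\section{Proof of Proposition~\ref{prop:matroid}}
\label{app:matroid}

This is the usual counting argument, also given in~\cite{TNLA}. The empty allocation is feasible,
and deleting assignments increases neither the cost nor any load. Let $\Gc,\Hc\in\Fb$ with
$|\Hc|>|\Gc|$. Some worker $w$ has more assignments in $\Hc$ than in $\Gc$, so one of them, $h$,
lies outside $\Gc$. In $\Gc+h$, the cost and the load of $w$ are no larger than in $\Hc$, and the
other loads are as in $\Gc$. Hence $\Gc+h\in\Fb$. In particular, a feasible allocation smaller than
another one is not maximal.

\section{Proof of Proposition~\ref{prop:sub}}
\label{app:sub}

We use the identity of~\cite[Props.~2 and~5]{KG}. For $e\notin\Gc$,
\[
\Delta(e|\Gc)=I(a_e;\tauv\,|\,\av_{\Gc})=H(a_e|\av_{\Gc})-H(a_e|\tauv).
\]
The first equality is the chain rule. The second holds because $a_e$ is independent of $\av_{\Gc}$
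given $\tauv$, so that $H(a_e|\tauv,\av_{\Gc})=H(a_e|\tauv)$. The middle expression is nonnegative,
which is monotonicity. The last expression cannot increase as $\Gc$ grows within $\Oc-e$, because
conditioning does not increase entropy. This is submodularity.

\end{document}
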